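# All but Four Linear Potentials Let ElementaryNet Imitate Strategic Play on Random Symmetric Games

Claude

*Autonomous unpublished manuscript*

## Abstract

ElementaryNet is a neural model of level-0 play that compresses the two payoffs of each outcome into one linear "potential". It is provably non-strategic on the set of all games. We determine how much of this guarantee survives on symmetric games, which are common in experiments. We first consider random symmetric games whose payoffs have a density and are standardized, as they are when ElementaryNet is trained. At every game size, every linear potential other than the multiples of $x$, $y$, $x+y$ and $x-y$ lets a large enough network approximate any behavioral model that ignores action labels. The four exceptions are exactly the potentials of ElementaryNet's fixed-potential variant. We then show that, on bounded symmetric games with separated welfare values, one potential and five extra layers reproduce any instance of GameNet's feature layers exactly. Finally, we prove a sharp threshold for unstandardized $n\times n$ Gaussian symmetric games as $n\to\infty$. Imitation remains possible when the ratio of the potential's smaller coefficient to its larger one, in absolute value, is at least $(1+\varepsilon)\sqrt{\log n/n}$ and less than one. When every ratio is at most $(1-\varepsilon)\sqrt{\log n/n}$ or equal to one, no ElementaryNet is asymptotically closer than uniform play to quantal best response to maxmax.

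## 1 Introduction

Iterative models of human play divide a population into non-strategic level-0 agents and strategic agents who respond to them. The fitted division is informative only if the level-0 model cannot do the strategic agents' work. Wright and Leyton-Brown (2020) gave a structural condition that enforces this: their *elementary* models reduce each outcome to a single number before reasoning about the game.

d'Eon et al. (2025) turned this condition into an architecture. They showed that the level-0 component of GameNet (Hartford et al. 2016) can compute quantal best response to maxmax, a strategic behavior. They replaced it with ElementaryNet, a mixture of elementary models with linear potentials, and proved that ElementaryNet never equals a quantal best response to a dominance-responsive model. Their theorem covers two variants equally. One learns its potentials. The other uses four fixed ones: own payoff, opponent's payoff, sum and difference. A single learned potential predicted their data better than the four fixed ones together.

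The theorem says that ElementaryNet departs from strategic play on *some* games. An experimenter needs it to do so on the games being played, and these are often symmetric. For example, the data of d'Eon et al. include the study of Chui et al. (2023), which consists of symmetric $3\times3$ games with random payoffs. In a symmetric game one payoff matrix determines the other, so one number per outcome might be enough to describe everything.

The architecture appears to guard against this. It is invariant to permutations of the opponent's actions, so it is never told which column corresponds to which row. It may identify the action that the opponent prefers without being able to find that action's column. Can the network recover the correspondence? If so, for which potentials?

We give three answers. First, in Section 3, we show that standardizing the payoffs supplies a checksum that reveals the correspondence. At every game size, the only linear potentials that then keep a bottleneck on random symmetric games are the four fixed ones. Second, in the same section, we give an explicit five-layer network that undoes a near-welfare potential on bounded symmetric games with separated welfare values, without standardization. Finally, in Section 4, we locate the boundary for large unstandardized Gaussian games, including its leading constant. On one side, one potential can imitate any label-free model. On the other, any number of potentials earn the same limiting payoff distribution against a maxmax opponent as uniform play.

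The last result draws on Gaussian graph matching, where two correlated matrices must be aligned with each other. That problem has a sharp threshold at squared correlation $4\log n/n$ (Ganassali 2020; Wu, Xu, and Yu 2020, 2021). Our problem aligns one matrix with its own transpose, and we adapt their union bound and truncated second moment to it. Impossibility of alignment is not enough for our lower bound, because an agent may choose whichever action it knows most about. We therefore prove a finer comparison that remains accurate for events of probability $n^{-2}$. We know of no earlier analysis of ElementaryNet's bottleneck on symmetric games.

## 2 Preliminaries

A *symmetric game* with $n\ge2$ actions is a matrix $U\in\mathbb R^{n\times n}$. The row player's utilities are $U$ and the column player's are $U^\top$. The game is *Gaussian* if its entries are independent standard normals. Its *standardization* $\bar U$ subtracts the mean entry and rescales so that $\|\bar U\|^2=n^2$, where $\|\cdot\|$ is the Frobenius norm. This is the preprocessing in Appendix D of d'Eon et al. (2025).

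For a permutation $\pi$, let $\Pi$ be the matrix with $(X\Pi)_{ij}=X_{i,\pi(j)}$. We write $d$ for total variation distance, $Z$ for a standard normal variable, and $\gamma$ for its law. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.1 Behavioral Models

A *behavioral model* is a Borel map $q$ from games to distributions over the row player's actions. It is *label-free* if $q(\Pi U\Pi^\top)=\Pi q(U)$ for all $\Pi$. Level-$k$ and quantal cognitive hierarchy models are label-free whenever their level-0 model is.

The opponent's *maxmax action* $J$ is the index of the row containing the largest entry of $U$. Ties have probability zero in our random games. *Quantal best response to maxmax* with precision $\lambda$ is the label-free model
$$q_\lambda(U)_i\propto\exp(\lambda U_{iJ}).$$

### 2.2 ElementaryNet

GameNet's *feature layers* act on lists of matrices. Each hidden unit applies $\operatorname{relu}$ entrywise to an affine combination of the previous layer's matrices and their poolings. The poolings $\operatorname{rowmax}$ and $\operatorname{colmax}$ replace each entry by the maximum of its row or column. The output is a convex combination of softmaxes of the last layer's row sums.

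A *linear potential* is a nonzero function $\varphi(x,y)=\alpha x+\beta y$. On a symmetric game it produces the *potential matrix*
$$W=\alpha U+\beta U^\top .$$
A *response function* is a Borel map $h$ from matrices to distributions over rows such that $h(\Pi X\Pi')=\Pi h(X)$ for all $\Pi,\Pi'$. Feature layers with one input matrix have this property, and we call such response functions *neural*.

An *ElementaryNet* is a convex combination $f(U)=\sum_p w_p\,h^p(W^p)$, with one potential matrix $W^p$ per term. Our constructions use neural response functions, while our lower bounds allow arbitrary ones.

Rescaling a potential does not change what can be expressed, so we take $\alpha^2+\beta^2=1$ unless stated otherwise. Define its *tilt* $t$ and *correlation* $\rho$ by
$$t=\frac{\min(|\alpha|,|\beta|)}{\max(|\alpha|,|\beta|)},\qquad \rho=2\alpha\beta,\qquad\text{so that}\quad |\rho|=\frac{2t}{1+t^2}.$$
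Up to scaling, the four *fixed potentials* $x$, $y$, $x+y$ and $x-y$ are those with $t\in\{0,1\}$.

### 2.3 Aligning Rows with Columns

If $t<1$, the linear map
$$\Psi(X)=\frac{\alpha X-\beta X^\top}{\alpha^2-\beta^2}$$
satisfies $\Psi(W)=U$. The only obstacle to recovering the game is therefore the order of the columns.

A *score* is a Borel function $s$ with $s(\Pi X\Pi^\top)=s(X)$. It *aligns* $W$ if $s(W)>s(W\Pi)$ for every $\Pi\ne\mathrm{Id}$. The next two lemmas show that a good score is all we need. The first is proved in Appendix A.

**Lemma 2.1.** *Let $X$ be a random $n\times n$ matrix whose entries are almost surely distinct. For every response function $h$ and $\eta>0$, there is a neural $h'$ with $\mathbb E\,d(h(X),h'(X))\le\eta$.*

**Lemma 2.2.** *Let $t<1$, and let $U$ be a random symmetric game whose potential matrix $W$ almost surely has distinct entries. Suppose some score aligns $W$ with probability at least $1-p$. Then, for every label-free $q$ and $\eta>0$, some neural ElementaryNet $f$ with this single potential has $\mathbb E\,d(f(U),q(U))\le p+\eta$.*

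*Proof.* If $s(X\Pi)$ has a unique maximizer $\Pi_*$, set $h(X)=q(\Psi(X\Pi_*))$. Otherwise let $h(X)$ be uniform.

We have $s(\Pi_1X\Pi_2\Pi)=s(X\Pi_2\Pi\Pi_1)$. Hence replacing $X$ by $\Pi_1X\Pi_2$ preserves uniqueness and replaces $X\Pi_*$ by $\Pi_1X\Pi_*\Pi_1^\top$. Since $q$ is label-free, $h$ is a response function. It satisfies $h(W)=q(U)$ whenever $s$ aligns $W$. Now apply Lemma 2.1. ∎

## 3 Learned Potentials Can Be Strategic

Call a potential *universal* for a distribution over games if neural ElementaryNets with that single potential approximate every label-free model arbitrarily well in expected total variation. Our first result identifies the universal potentials.

**Theorem 3.1.** *Fix $n\ge2$. A linear potential is universal for standardized Gaussian symmetric games if and only if it is not a multiple of $x$, $y$, $x+y$ or $x-y$. The "if" direction holds for the standardization of any random $U$ that has a density.*

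*Proof.* Suppose $0<t<1$, so $\rho\neq0$. Let $W$ be the potential matrix of $\bar U$, and use the score
$$s(X)=-\bigl|\,\|\Psi(X)\|^2-n^2\bigr|.$$
Then $s(W)=0$. Expanding the norm gives
$$\|\Psi(X)\|^2=\frac{\|X\|^2-\rho\operatorname{tr}(X^2)}{(\alpha^2-\beta^2)^2}.$$
Thus $s(W\Pi)=0$ only if $W$ is a zero of the quadratic form
$$D_\Pi(X)=\operatorname{tr}((X\Pi)^2)-\operatorname{tr}(X^2).$$

If $\pi$ moves $i$, then $D_\Pi(e_ie_i^\top)=-1$, so the zero set of $D_\Pi$ has Lebesgue measure zero. This zero set is unchanged by rescaling and by adding a constant to every entry. Up to these two operations, $W$ equals $\alpha U+\beta U^\top$, which has a density because $t<1$. Almost surely, then, $W$ has distinct entries and $s$ aligns it. Lemma 2.2 applies with $p=0$.

For the converse, let $\Pi$ swap the first two actions. For each fixed potential, consider the following transformation $\iota$ and deterministic label-free model $q$.

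| Potential | $\iota(U)$ | Action chosen by $q$ |
|---|---|---|
| $x$ | $U\Pi$ | largest diagonal entry |
| $y$ | $\Pi U$ | largest diagonal entry |
| $x+y$ | $U^\top$ | maxmax |
| $x-y$ | $-U^\top$ | largest diagonal entry |

Each $\iota$ preserves the Gaussian law and commutes with standardization. It changes the potential matrix by at most a column permutation, so it leaves the prediction of any such single-potential $f$ unchanged. However, it changes the action chosen by $q$ on a nonempty open set. By the triangle inequality,
$$\mathbb E\,d(f(\bar U),q(\bar U))\ge\tfrac12\Pr[q(U)\ne q(\iota U)]>0,$$
and this bound does not depend on $f$. ∎

Informally, the network tries each column order, decodes a candidate game, and keeps the one with unit variance. A $3\times3$ game has only six candidates.

Theorem 3.1 is approximate and does not bound the network's size. For potentials close to welfare, we can give an exact construction of constant depth that needs no standardization.

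**Theorem 3.2.** *Let $0<\delta\le C$. Let $\mathcal S$ be the set of symmetric games, of any size, with utilities in $[0,C]$ in which the numbers $(U_{ij}+U_{ji})/2$ for $i\le j$ differ pairwise by at least $\delta$. Let*
$$\varphi(x,y)=\tfrac{1+\kappa}2\,x+\tfrac{1-\kappa}2\,y,\qquad 0<\kappa\le\frac{\delta}{10C}.$$
*Then five feature layers of width $O(C/\delta)$ compute $U$ and $U^\top$ from $W$ for all $U\in\mathcal S$. Consequently, any $L$ feature layers of GameNet coincide on $\mathcal S$ with a single-potential ElementaryNet having $L+5$ layers.*

*Proof.* Let $\eta=\delta/10$. The entries of $W$ lie in $[0,C]$. Each pair $\{W_{ij},W_{ji}\}$ has diameter at most $\eta$ and is at distance at least $9\eta$ from all other entries. Define
$$D(z)=\min\Bigl(4\eta,\ \min_{a,b}|z-W_{ab}|\Bigr),\qquad A(z)=z+D(z).$$
The function $A$ is nondecreasing and 2-Lipschitz. Take grid points $g_k=(k-3)\eta$ covering $[-3\eta,C]$, and let $\Delta_k=A(g_{k+1})-A(g_k)\in[0,2\eta]$.

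Fix a cell $(i,j)$. Put $w=W_{ij}$, $m=\min(W_{ij},W_{ji})$ and $y_k=2(w-2\eta-g_k)$. On $[w-3\eta,w-\eta]$ we have $A=m$. We claim that
$$m=A(g_0)+\sum_k\bigl[\operatorname{relu}(y_k)-\operatorname{relu}(y_k-\Delta_k)\bigr].\tag{1}$$
To see this, choose $r$ with $w-2\eta\in[g_r,g_{r+1})$. Then $A(g_r)=A(g_{r+1})=m$, so $\Delta_r=0$. The $k$th summand equals $\Delta_k$ for $k<r$ and zero for $k\ge r$, and the sum telescopes.

The same formula applied to $C-W$ yields $\max(W_{ij},W_{ji})$. Adding the minimum and maximum and subtracting $w$ gives $W_{ji}$. Both $U$ and $U^\top$ are linear combinations of $W$ and $W^\top$.

We now assign these steps to layers, carrying $W$ along and treating $C-W$ in parallel. Layer 1 computes $\operatorname{relu}(\pm(W-g_k))$. Layer 2 computes $\operatorname{relu}(4\eta-|W-g_k|)$, and layer 3 takes row maxima. Column pooling then supplies $4\eta-D(g_k)$ to layer 4, which computes $D(g_0)$ and the $\operatorname{relu}$ terms in (1). Layer 5 outputs the nonnegative matrices $U$ and $U^\top$. ∎

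The network in Theorem 3.1 of d'Eon et al. (2025) requires only that utilities be bounded and that the column player's utilities be separated. On games in $\mathcal S$ whose entries are also $\delta$-separated, ElementaryNet therefore computes exactly the behavior that they used to show GameNet is strategic.

## 4 A Sharp Threshold for Non-Strategic Potentials

These constructions suggest a repair: drop standardization and keep the potentials close to the agent's own payoff. We now determine how close they must be in large games. Throughout this section, $U$ is an $n\times n$ Gaussian symmetric game, $\varepsilon\in(0,1)$ is fixed, and $n\to\infty$. Potentials and models may depend on $n$.

### 4.1 Above the Threshold, Imitation is Possible

**Theorem 4.1.** *Suppose a potential has tilt $(1+\varepsilon)\sqrt{\log n/n}\le t<1$. For every sequence of label-free models $q$, there are neural ElementaryNets $f$ with this single potential such that $\mathbb E\,d(f(U),q(U))\to0$.*

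The entries $W_{ij}$ and $W_{ji}$ have correlation $\rho$, which suggests the score $\operatorname{sign}(\rho)\operatorname{tr}(X^2)$. Appendix B shows that this score aligns $W$ with high probability. The theorem then follows from Lemma 2.2.

### 4.2 Below the Threshold, ElementaryNet Cannot Respond to Maxmax

**Theorem 4.2.** *Let $f$ be an ElementaryNet with any number of potentials and arbitrary response functions. Suppose each potential has $t\le(1-\varepsilon)\sqrt{\log n/n}$ or $t=1$. If the action $I$ is drawn from $f(U)$, then its payoff $U_{IJ}$ against maxmax converges in distribution to a standard normal.*

*If $f$ uses only the four fixed potentials, the same holds with $\bar U$ in place of $U$.*

The proof uses two lemmas. Let $P$ be the law of $W$, and let $Q$ be the law of a matrix of independent standard normals. The first lemma, proved in Appendix C, compares $P$ with $Q$ even when two columns keep their labels.

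**Lemma 4.3.** *Suppose $\rho^2\le4(1-\varepsilon)\log n/n$. Let $R$ be a set of at most two columns, and let $F:\mathbb R^{n\times n}\to[0,1]$ be Borel and invariant under permutations of the columns outside $R$. Then, uniformly in $\rho$, $R$ and $F$,*
$$\mathbb E_PF\le(1+o(1))\,\mathbb E_QF+o(n^{-2}).$$

**Lemma 4.4.** *If a random matrix $U'$ satisfies $\max_{ij}|U'_{ij}-U_{ij}|\le n^{-1/3}$ with high probability, then with high probability $U$ and $U'$ have their largest entries in the same cell.*

*Proof.* Condition on the location of the largest entry of $U$ and on all other entries, whose maximum we call $y$. The largest entry is then a standard normal conditioned to exceed $y$. The normal hazard rate at $x$ is at most $1+|x|$, and $|y|\le2\sqrt{\log n}$ with high probability. So the two largest entries differ by more than $2n^{-1/3}$ with high probability. ∎

*Proof of Theorem 4.2.* It suffices to show, for every half-line $H$, that
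$$\Pr[U_{IJ}\in H]\le\gamma(H)+o(1),\tag{2}$$
since applying (2) to the complement gives the reverse inequality. The left side is linear in $f$. We may therefore treat a single potential and response function $h$, provided that our bounds are uniform in both.

Appendix D handles $t=1$ and standardized games. In the remaining cases $\rho^2\le4t^2$, so Lemma 4.3 applies. By absorbing a sign into $h$, we may assume that the coefficient of larger magnitude is positive.

*Potentials near $x$.* Here $W-U$ has entries of size $O(\log n/\sqrt n)$ with high probability. By Lemma 4.4 and continuity of the normal distribution, we may compute both $J$ and the payoff from $W$. The probability to be bounded becomes $\sum_{i,j}\mathbb E_PF_{ij}$, where
$$F_{ij}(X)=h(X)_i\cdot\mathbf 1[\text{the largest entry of $X$ is in row }j]\cdot\mathbf 1[X_{ij}\in H].$$
Lemma 4.3 with $R=\{j\}$ bounds this sum by $(1+o(1))\sum_{i,j}\mathbb E_QF_{ij}+o(1)$.

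Under $Q$ we may replace $X$ by $X\Pi$ for an independent uniform $\pi$. This leaves the first two factors unchanged and makes the third test a uniformly random entry of row $i$. Hence
$$\sum_{i,j}\mathbb E_QF_{ij}\le\mathbb E_Q\max_i\frac{|\{k:X_{ik}\in H\}|}{n}=\gamma(H)+o(1),$$
by Hoeffding's inequality and a union bound over rows.

*Potentials near $y$.* Now $W^\top$ is close to $U$. The same reduction leads to
$$F_{ij}(X)=h(X)_i\cdot\mathbf 1[\text{the largest entry of $X$ is in column }j]\cdot\mathbf 1[X_{ji}\in H],$$
and Lemma 4.3 applies with $R=\{i,j\}$.

Again replace $X$ by $X\Pi$ under $Q$. If the largest entry of $X$ is in column $c$, then the entry tested for action $i$ is $X_{\pi^{-1}(c),\pi(i)}$. With probability $1/n$ we have $\pi(i)=c$. Otherwise this cell is uniform among those outside row $i$ and column $c$. Therefore
$$\sum_{i,j}\mathbb E_QF_{ij}\le\frac1n+\frac{n^2\gamma(H)}{n(n-1)}=\gamma(H)+o(1).\qquad∎$$

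Theorem 4.2 gives a lower bound at every precision.

**Corollary 4.5.** *In either setting of Theorem 4.2, $f$ best responds to maxmax with probability $o(1)$, and for every fixed $\lambda>0$,*
$$\liminf_{n\to\infty}\mathbb E\,d(f,q_\lambda)\ge\Pr[|Z|\le\lambda/2].$$
*Uniform play attains this bound.*

*Proof.* The smallest column maximum of $U$ tends to infinity in probability, while $U_{IJ}$ is bounded in probability. This gives the first claim.

Let $B=\{i:U_{iJ}>\lambda/2\}$. The expected mass that $f$ places on $B$ tends to $\Pr[Z>\lambda/2]$. By a fourth-moment bound, the column averages of $e^{\lambda U_{ij}}$ and of $e^{\lambda U_{ij}}\mathbf 1[U_{ij}>\lambda/2]$ converge to their means in probability, simultaneously for all columns. So the mass that $q_\lambda$ places on $B$ tends to $\Pr[Z+\lambda>\lambda/2]$. Subtracting gives the bound.

The same averaging shows that the distance from uniform play to $q_\lambda$ tends to
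$$\mathbb E\bigl(e^{\lambda Z-\lambda^2/2}-1\bigr)_+=\Pr[|Z|\le\lambda/2].$$
Finally, standardization preserves $J$ and, with high probability, changes all entries by $o(1)$. It therefore affects none of these limits. ∎

Theorems 4.1 and 4.2 show that each other's thresholds are optimal. As the tilt crosses $\sqrt{\log n/n}$, the best achievable distance to $q_\lambda$ falls from that of uniform play to zero.

## 5 Conclusions and Discussion

The learned and fixed variants of ElementaryNet have the same guarantee on the set of all games, but they differ sharply on symmetric games. For the learned variant, that guarantee cannot be strengthened to any positive lower bound on expected distance from strategic play on standardized random symmetric games. For the fixed variant, it can be strengthened on large Gaussian symmetric games to an asymptotically optimal bound against quantal best response to maxmax. Neither statement contradicts the theorem of d'Eon et al. (2025).

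Three questions remain.

First, our results concern what networks can express. They offer a possible explanation for the empirical advantage of a learned potential, but do not show that training exploits it. The best networks of d'Eon et al. had one hidden layer, and their networks predicted poorly without a strategic component. Comparing the two variants separately on symmetric and asymmetric games would be informative.

Second, Theorems 3.1 and 4.1 search over all column orders and give no useful bound on network size. We do not know which tilts permit imitation by polynomial-size networks.

Third, Theorem 4.2 is asymptotic and specific to Gaussian payoffs and a maxmax opponent. The exact limits of the fixed-potential model on $3\times3$ games remain open.

# Appendices

The appendices contain the deferred proofs:

- Appendix A: approximating response functions (Lemma 2.1).
- Appendix B: alignment above the threshold (Theorem 4.1).
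- Appendix C: comparison with independent entries (Lemma 4.3).
- Appendix D: the remaining cases of Theorem 4.2.

## A Additional Proofs: Feature Layers Approximate Response Functions

We use the standard device of sorting into a canonical order, implemented with masks like those of d'Eon et al. (2025, Theorem 3.1).

*Proof of Lemma 2.1.* Choose $B$ and $\delta>0$ so that, outside an event of arbitrarily small probability, the entries of $X$ lie in $[-B,B]$ and differ by at least $\delta$. Let $M=2B+\delta$. Then $Y=\operatorname{relu}(X+B+\delta)$ has entries in $[\delta,M]$.

Feature layers can carry nonnegative matrices forward, and can broadcast a global maximum as $\operatorname{gmax}=\operatorname{colmax}\circ\operatorname{rowmax}$. Define
$$V_1=\operatorname{rowmax}(Y),\quad R_a=\operatorname{relu}\Bigl(1+\frac{V_a-\operatorname{gmax}V_a}{\delta}\Bigr),\quad V_{a+1}=\operatorname{relu}(V_a-MR_a).$$
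By induction, $R_a$ is the indicator of the row with the $a$th largest maximum. Define column indicators $C_b$ in the same way.

Let $X^\downarrow$ be $X$ with its rows and columns sorted in these orders. Every entry of
$$\operatorname{gmax}\operatorname{relu}\bigl(Y+M(R_a+C_b-2)\bigr)$$
equals $X^\downarrow_{ab}+B+\delta$. Each cell in row $i$ thus has access to all of $X^\downarrow$ and to the rank $a$ of its row. Moreover, $h(X)_i=h(X^\downarrow)_a$.

Mix $h$ with an arbitrarily small amount of uniform play, so that $\log h$ is bounded. By Lusin's theorem, $\log h$ is continuous on a compact set containing $X^\downarrow$ with probability arbitrarily close to one. ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al. 1993). Further layers acting cell by cell can therefore approximate $\frac1n\log h(X)_i+c$, where the constant $c$ makes this positive. Row summation and softmax then approximate $h(X)$. ∎

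## B Additional Proofs: Alignment Above the Threshold

View matrices as vectors in $\mathbb R^{n^2}$. Let $T_\pi$ be the symmetric involution that swaps cell $(i,\pi(j))$ with cell $(j,\pi(i))$, and let $T=T_{\mathrm{id}}$ be transposition. Then
$$W\sim N(0,\mathrm{Id}+\rho T),\qquad \langle X,T_\pi X\rangle=\operatorname{tr}((X\Pi)^2),\qquad \operatorname{tr}T_\pi=n.$$
Composing the two involutions sends cell $(i,k)$ to $(\pi(i),\pi^{-1}(k))$. Writing $\operatorname{fix}$ for the number of fixed points, we obtain
$$\operatorname{tr}\bigl((TT_\pi)^m\bigr)=\operatorname{fix}(\pi^m)^2.\tag{3}$$

We also need a tail bound. For a standard Gaussian vector $g$ and a symmetric $B$ with $2|u|\|B\|_{\rm op}<1$, diagonalization gives
$$\log\mathbb E\,e^{u(\langle g,Bg\rangle-\operatorname{tr}B)}\le\frac{u^2\|B\|^2}{1-2|u|\|B\|_{\rm op}}.$$
Suppose $\rho\to0$, and let $A$ be symmetric with $\|A\|_{\rm op}\le2$ and $\|A\|^2=v$. Apply the last inequality with $B=(\mathrm{Id}+\rho T)^{1/2}A(\mathrm{Id}+\rho T)^{1/2}$ and $u=\pm x/(2v)$. For either sign and $0\le x\le2|\rho|v$, this yields
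$$\Pr\bigl[\pm(\langle W,AW\rangle-\mathbb E\langle W,AW\rangle)\ge x\bigr]\le e^{-(1-o(1))x^2/(4v)}.\tag{4}$$

The split into nearby and distant permutations below follows Wu, Xu, and Yu (2021).

*Proof of Theorem 4.1.* By Lemma 2.2, it suffices to show that $s(X)=\operatorname{sign}(\rho)\operatorname{tr}(X^2)$ aligns $W$ with high probability.

The density of $W$ is proportional to
$$\exp\Bigl(-\frac{\|X\|^2-\rho\operatorname{tr}(X^2)}{2(1-\rho^2)}\Bigr).$$
Maximizing $s$ is therefore the optimal rule for undoing a uniformly random column permutation. Ties have probability zero, as in Theorem 3.1. An observer can reduce $|\rho|$ by adding independent Gaussian noise to the entries and rescaling. So, for a fixed sign, the probability of alignment is nondecreasing in $|\rho|$.

The hypothesis implies $\rho^2\ge4(1+\varepsilon)\log n/n$ for large $n$, and we may now assume equality. We take $\rho>0$. For $\rho<0$, negate the variables $Y$ below and replace $\rho$ by $|\rho|$.

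Let $\pi$ move $k\ge2$ points, and let $S$ be its set of fixed points. There are $N=k(2n-k)$ cells outside $S\times S$. Both $T$ and $T_\pi$ preserve this set of cells, and they agree on $S\times S$. Let $A$ and $A_\pi$ be their restrictions to the $N$ cells. Both have trace $k$ and squared norm $N$, and $\operatorname{tr}(AA_\pi)=0$ by (3). Hence
$$Y_S=\langle W,AW\rangle-k\qquad\text{and}\qquad Y_\pi=\langle W,A_\pi W\rangle-k$$
have means $\rho N$ and $0$. We must show that $Y_S>Y_\pi$ for all $\pi\ne\mathrm{id}$. At most $n^k$ permutations move $k$ points.

If $k\le\varepsilon n/2$, apply (4) to $A-A_\pi$, with $v=2N$. The failure probability is at most
$$e^{-(1-o(1))\rho^2N/8}\le n^{-(1+\varepsilon/2-o(1))k}.$$
The sum over these permutations is $o(1)$.

If $k>\varepsilon n/2$, fix $c\in(0,1)$ with $c^2(1+\varepsilon)>1$. By (4), $\Pr[Y_S\le c\rho N]=e^{-\Omega(n\log n)}$, and there are at most $2^n$ sets $S$. Since $N\ge kn$, we also have
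$$\Pr[Y_\pi\ge c\rho N]\le n^{-(c^2(1+\varepsilon)-o(1))k}.$$
Both union bounds are $o(1)$. ∎

## C Additional Proofs: Comparison with Independent Entries

We truncate the likelihood ratio in the manner of Wu, Xu, and Yu (2020). We then show that it is very close to its projection onto polynomials of bounded degree, an object familiar from the low-degree method (Kunisky et al. 2019).

We use Gaussian hypercontractivity (Janson 1997, Chapter 5): a polynomial $g$ of degree at most $D$ in independent standard normals satisfies $\|g\|_{L^p}\le C_{p,D}\|g\|_{L^2}$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

*Proof of Lemma 4.3.* Enlarge $R$ to have two elements. Let $\Gamma$ be the group of permutations fixing $R$ pointwise, and write $\operatorname{avg}$ for the average over $\pi\in\Gamma$. Let $L=dP/dQ$ and $L_\pi(X)=L(X\Pi)$. For a set $S$ of actions, let $L^S$ be the factor of $L$ contributed by the cells in $S\times S$.

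**Step 1: Truncation.** Let $\mathcal G$ be the event that $L^S\le n^{(1-\varepsilon/2)|S|}$ for every $S$ with $|S|\ge n/8$.

The covariance on $S\times S$ has eigenvalues $1+r$ with $r=\pm\rho$. For fixed $u\in(0,1)$, each eigenvalue contributes to $\mathbb E_P(L^S)^u$ a factor
$$(1+r)^{-u/2}(1-ur)^{-1/2}=\exp\bigl(u(1+u)\rho^2/4+O(|\rho|^3)\bigr).$$
With $u=\varepsilon/4$, Markov's inequality shows that a given $S$ violates the bound with probability at most $n^{-(\varepsilon^2/16-o(1))|S|}$. A union bound shows that $P(\mathcal G^c)$ is negligible.

Set $\Lambda(X)=\operatorname{avg}\,L(X\Pi)\mathbf 1_{\mathcal G}(X\Pi)$. Since $F$ and $Q$ are $\Gamma$-invariant,
$$\mathbb E_PF\le\mathbb E_Q[\Lambda F]+P(\mathcal G^c).\tag{5}$$

**Step 2: The polynomial approximation.** A Gaussian integral and (3) give, for all $|\rho|<1$,
$$K_\rho(\pi):=\mathbb E_Q[LL_\pi]=\det(\mathrm{Id}-\rho^2TT_\pi)^{-1/2}=\exp\sum_{m\ge1}\frac{\rho^{2m}\operatorname{fix}(\pi^m)^2}{2m}.\tag{6}$$

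The Hermite coefficients of $L$ have generating function
$$\mathbb E_P\,e^{\langle\xi,X\rangle-\|\xi\|^2/2}=e^{\rho\langle\xi,T\xi\rangle/2}.$$
Thus $L=\sum_{a\ge0}\rho^aH_a$, where $H_a$ is a combination of Hermite polynomials of total degree $2a$ and does not depend on $\rho$. By orthogonality,
$$K_\rho(\pi)=\sum_a\rho^{2a}\kappa_a(\pi),\qquad \kappa_a(\pi)=\mathbb E_Q[H_a(X)H_a(X\Pi)].$$
Comparing with (6) shows that $0\le\kappa_a(\pi)\le\kappa_a(\mathrm{id})\le n^{2a}$.

Call $\pi$ *tame* if $\operatorname{fix}(\pi^2)\le n^{1/3}$. For tame $\pi$, equation (6) gives $K_{n^{-1/3}}(\pi)=O(1)$. Also, $\rho^2/n^{-2/3}\le n^{-1/4}$ for large $n$. Hence
$$\sum_{a\ge b}\rho^{2a}\kappa_a(\pi)=O(n^{-b/4})\qquad\text{for tame }\pi.\tag{7}$$

A permutation that is not tame has at least $j=\lfloor n^{1/3}/4\rfloor$ fixed points outside $R$, or at least $j$ two-cycles. Each event has probability at most $1/j!$. So, for large $n$, all but an $e^{-n^{1/4}}$ fraction of $\Gamma$ is tame.

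Define
$$\Lambda_0(X)=\operatorname{avg}\sum_{a\le11}\rho^aH_a(X\Pi).$$
Under $Q$ it has mean one and second moment $\operatorname{avg}\sum_{a\le11}\rho^{2a}\kappa_a(\pi)$. Permutations that are not tame contribute negligibly to this average. Thus (7) with $b=1$ gives
$$\mathbb E_Q(\Lambda_0-1)^2=O(n^{-1/4}).\tag{8}$$

**Step 3: The truncated second moment.** We have $\mathbb E_Q\Lambda^2\le\operatorname{avg}\mathbb E_Q[LL_\pi\mathbf 1_{\mathcal G}]$. We show that permutations that are not tame contribute negligibly here too.

Let $k=\operatorname{fix}(\pi)$. The fraction of $\Gamma$ with $k$ fixed points is at most $1/(k-2)!\le n^2(e/k)^k$. The terms with $m\ge2$ in (6) sum to $O(n^2\rho^4)=O(\log^2n)$. There are three ranges.

- If $k\le n^{1/3}$, then $K_\rho(\pi)=e^{O(\log^2n)}$. Multiplying by $e^{-n^{1/4}}$ gives a negligible contribution.
- If $n^{1/3}<k<n/8$, then $\rho^2k^2/2\le(k\log n)/4$. The contribution of each $k$ is at most $(e\,n^{-1/12})^ke^{O(\log^2n)}$.
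- If $k\ge n/8$, let $S$ be the set of fixed points. Then $LL_\pi=(L^S)^2L'$, where $L'$ depends only on cells outside $S\times S$. By independence and (6),
$$\mathbb E_QL'=K_\rho(\pi)(1-\rho^2)^{k^2/2}=e^{O(\log^2n)}.$$
On $\mathcal G$ we have $(L^S)^2\le n^{(1-\varepsilon/2)k}L^S$, and $\mathbb E_QL^S=1$. The contribution of each $k$ is at most $(8e\,n^{-\varepsilon/2})^ke^{O(\log^2n)}$.

These contributions have a negligible sum. Applying (7) with $b=12$ to the tame permutations, we obtain
$$\mathbb E_Q\Lambda^2\le\mathbb E_Q\Lambda_0^2+O(n^{-3}).\tag{9}$$

**Step 4: Conclusion.** The polynomial $\Lambda_0$ is $\Gamma$-invariant and is an orthogonal projection of $\operatorname{avg}L_\pi$. Therefore
$$\mathbb E_Q[\Lambda\Lambda_0]=\mathbb E_P[\mathbf 1_{\mathcal G}\Lambda_0]=\mathbb E_Q\Lambda_0^2-\mathbb E_P[\mathbf 1_{\mathcal G^c}\Lambda_0].$$
By (8), $\Lambda_0$ is a combination of $n^{O(1)}$ Hermite polynomials of degree at most 22 with bounded coefficients. Entries have variance at most two under $P$, so $\mathbb E_P\Lambda_0^2\le n^{O(1)}$. The last term above is then negligible by Cauchy–Schwarz. Together with (9), this gives $\mathbb E_Q(\Lambda-\Lambda_0)^2=O(n^{-3})$. Consequently,
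$$\mathbb E_Q[(\Lambda-\Lambda_0)F]\le O(n^{-3/2})\sqrt{\mathbb E_QF}\le n^{-1/2}\,\mathbb E_QF+O(n^{-5/2}).$$

Hypercontractivity and (8) give $\mathbb E_Q|\Lambda_0-1|^{48}=O(n^{-6})$. Using $|z|\le\tau+\tau^{-47}|z|^{48}$ with $\tau=n^{-1/16}$, we get
$$\mathbb E_Q[\Lambda_0F]\le(1+n^{-1/16})\,\mathbb E_QF+O(n^{-3}).$$
Substituting the last two bounds into (5) proves the lemma. ∎

## D Additional Proofs: The Fixed Potentials

**Sum and difference.** We prove (2) for $W=(U\pm U^\top)/\sqrt2$. This argument allows $h$ to be any Borel function of $W$.

Let $W'=(U\mp U^\top)/\sqrt2$. Then $W'$ is independent of $W$, and $U=(W+W')/\sqrt2$. Each of the two matrices has independent standard normal entries above the diagonal.

Put $\ell=\sqrt{\log n}$. Call a pair of distinct actions $\{j,k\}$ *large* if $|W_{jk}|>\sqrt{1.8}\,\ell$, and *small* otherwise. Let $\mathcal L$ record the large pairs and the values of $W$ on them. Two events hold with high probability.

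1. Every large pair has $|W_{jk}|\le2\ell$, and every action belongs to at most $n^{0.1}$ large pairs. This follows from Gaussian tail and Chernoff bounds, since a pair is large with probability $o(n^{-0.9})$. This event is determined by $\mathcal L$.
2. The largest entry of $U$ exceeds $1.95\ell$ and lies on a large pair. Indeed, with high probability it is an off-diagonal entry $U_{jk}=(2+o(1))\ell$. Given its location and value, $U_{kj}$ is a standard normal conditioned to be smaller, and so is bounded in probability. The claim follows because $1.95/\sqrt2>\sqrt{1.8}$.

Let $E_j$ be the event that, among cells on large pairs, the largest entry of $U$ is in row $j$ and exceeds $1.95\ell$. Let $p_j=\Pr[E_j\mid W]$. These numbers depend only on $\mathcal L$ and sum to at most one.

On the first event, $U_{jk}>1.95\ell$ requires $W'_{jk}>(1.95\sqrt2-2)\ell>0.75\ell$, which has probability at most $n^{-0.28}$. Hence $p_j\le n^{-0.18}$ on that event.

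Given $W$, the action $I$ is independent of $W'$. If $\{i,j\}$ is small, then $U_{ij}$ is also conditionally independent of $E_j$. Let $\chi(w)=\Pr[(w+Z)/\sqrt2\in H]$. The second event implies $E_J$, so
$$\Pr[U_{IJ}\in H]\le o(1)+\mathbb E\max_i\Biggl(\sum_{j:\ j=i\text{ or }\{i,j\}\text{ large}}p_j+\sum_{j:\ \{i,j\}\text{ small}}p_j\,\chi(W_{ij})\Biggr).$$
The expression in parentheses is at most one, so we may restrict to the first event. There the first sum is $O(n^{-0.08})$.

Given $\mathcal L$, the variables $\chi(W_{ij})$ in the second sum are independent, lie in $[0,1]$, and have mean $\gamma(H)+o(1)$. Moreover, $\sum_jp_j^2\le n^{-0.18}$. By Hoeffding's inequality, this sum exceeds its conditional mean by $n^{-0.05}$ with probability at most $\exp(-2n^{0.08})$. A union bound over $i$ proves (2).

**Standardized games.** Standardization preserves $J$, and $\max_{ij}|\bar U_{ij}-U_{ij}|\to0$ in probability. It therefore suffices to prove (2) when $I$ is drawn from $f(\bar U)$.

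For the potentials $x$ and $y$, the potential matrix of $\bar U$ is the standardization of $W$. Composing $h$ with standardization gives another response function, so the unstandardized result applies.

For the sum and difference, let $V$ be $W'$ minus its mean entry. The potential matrix of $\bar U$ is a function of $W$ and $\|V\|$ alone. The matrix $V$ is a spherical Gaussian in a subspace of dimension $\Theta(n^2)$, independent of $W$ and of the mean entry of $W'$.

Rescale $V$ so that its norm is an independent copy of $\|V\|$, and let $U'$ be the resulting game. Then $U'$ is Gaussian, has the same potential matrix $W$, and is independent of $\|V\|$. Conditional on $\|V\|$, the preceding argument proves (2) for $U'$, uniformly in the value of $\|V\|$. The rescaling factor is $1+O(1/n)$ in probability, so Lemma 4.4 transfers (2) to $U$. This completes the proof of Theorem 4.2. ∎
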